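\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MTP}{\ensuremath{\mathrm{MTP}_2}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\epsilon}

\title{Predictive Learning on Hidden Totally Positive Models:\\ Optimal Prediction Is Local}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nikolakakis, Kalogerias and Sarwate showed that $\mathcal O(\log p)$ noisy samples of a tree-structured Ising model on $p$ nodes suffice to predict a variable from a few others. We show that $\mathcal O(\log p)$ samples and $\mathcal O(p^2\log p)$ time suffice to predict a typical variable from \emph{all} the others, with no assumption on the graph. We assume only total positivity (\MTP) up to unknown signs. This covers all binary tree models, all Ising ferromagnets with any degrees, temperature, fields and latent variables, and continuous distributions without smoothness. The main result is structural: for every $\eta>0$ there is a constant $K(\eta)$ such that, in every such distribution on $\mathbb R^p$, each variable has $K(\eta)$ neighbors that predict it as well as all the other variables do, up to an average error $\eta$. A greedy algorithm finds such neighbors. For a binary model hidden behind a binary symmetric channel, it learns from noisy samples both the conditional distributions of the hidden layer and the Bayes-optimal denoiser. The dependence of the sample size on $p$ is optimal, and the average over variables is necessary. The constants are effective but very large.
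\end{abstract}

\section{Introduction}

A model of a high-dimensional vector $X=(X_1,\dots,X_p)$ is often learned in order to predict some coordinates from others. Bresler and Karzand (2020) showed that for tree-structured Ising models this can be done with $\mathcal O(\log p)$ samples, even when the tree cannot be recovered. Nikolakakis, Kalogerias and Sarwate (2021) extended the result to a \emph{hidden} model, where the learner sees only a copy $Y$ of $X$ whose signs are flipped independently with probability $q$.

Both results control marginals of small order, and hence predictions from a small set of variables. In a hidden model this is a real restriction. As Nikolakakis et al.\ stress, noise destroys conditional independence: in general the graph of $Y$ is complete, and the optimal estimate of $X_i$ involves all $p$ observations. It is not clear that this estimate can be learned with far fewer than $p$ samples.

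We approach the problem through a property of trees that noise does preserve. After a change of signs, a tree-structured Ising model is \emph{multivariate totally positive of order two} (\MTP), and so is its noisy version. We prove that this property alone forces optimal prediction to be local.

\subsection{Applications and Motivating Examples}

The following models are \MTP\ up to signs (Karlin and Rinott, 1980; Fallat et al., 2017; Lauritzen et al., 2021).

\textbf{1)} \emph{Binary tree models} with arbitrary interactions and fields, observed on any subset of the nodes, for instance the leaves.

\textbf{2)} \emph{Ising ferromagnets} on any graph, at any temperature, with arbitrary fields and any number of latent spins.

\textbf{3)} \emph{Continuous models} with a supermodular log-density, including Gaussian models with nonnegative partial correlations.

\textbf{4)} \emph{Noisy versions of these.} Each coordinate may pass through its own channel with a monotone likelihood ratio, such as a binary symmetric, binary erasure or additive Gaussian channel.

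Nikolakakis et al.\ name observation at the leaves, erasures, and larger or uncountable alphabets as directions for further work. Prediction among the observed variables is covered here in all three cases.

\subsection{Predictive Learning for Graphical Models and Related Work}

For zero-field Ising trees, Boix-Adser\`a et al.\ (2021) obtained the optimal sample complexity for pairwise marginals. Their bound for marginals of order $k$ loses a factor $k2^k$. Choo et al.\ (2022) learn the joint law of the leaves of a latent tree from polynomially many samples.

Beyond trees, Goel et al.\ (2019) learn Ising models of bounded width from corrupted samples. Bresler et al.\ (2018) and Goel (2019) recover the Markov blankets of ferromagnetic restricted Boltzmann machines from $\mathcal O(\log p)$ samples. They assume a lower bound on the nonzero weights and an upper bound on the total weight at each node, so the blankets are small by assumption. Our algorithm is forward selection, of the kind used by Bresler (2015) and Goel (2019). What is new is that it succeeds when no small exact blanket exists.

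Total positivity is known to replace other assumptions for \emph{Gaussian} distributions. Soloff et al.\ (2020) estimate the precision matrix in a per-coordinate loss without sparsity, and Kelner et al.\ (2020) analyze greedy regression without a bound on the condition number. Those arguments use the linear algebra of M-matrices.

\noindent\textbf{Connection with Nonlinear Filtering.} Rebeschini and van Handel (2015) showed that conditioning a random field on noisy observations can create long-range dependence, and ruled this out for monotone fields under a uniqueness hypothesis. Our locality statement is an averaged one, and it allows phase coexistence and criticality.

\subsection{Statement of Contributions}

We ask: \emph{when can prediction from all the variables be learned from logarithmically many, possibly noisy, samples?}
\begin{itemize}
\item We prove that every \MTP\ distribution has approximate Markov blankets of bounded size, on average over the variables. The bound depends on neither the dimension nor the alphabet (Theorem~\ref{thm:local}).
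\item We deduce that the optimal predictors can be learned from $\mathcal O(\log p)$ samples in nearly quadratic time. One sample set serves every set of observed variables (Theorem~\ref{thm:learn}).
\item For hidden binary models we learn the hidden conditional distributions and the optimal denoiser (Theorem~\ref{thm:hidden}). The order $\log p$ is necessary (Theorem~\ref{thm:lower}).
\end{itemize}
Section~\ref{sec:sketch} identifies the known tools used in the proof.

\subsection{Notation}

Let $\V=\{1,\dots,p\}$ with $p\ge2$. We write $X_A=(X_j)_{j\in A}$, $S\setminus i=S\setminus\{i\}$, $x^+=\max(x,0)$ and $\E[f;\mathcal E]=\E[f\one_{\mathcal E}]$. The operations $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. ``Increasing'' and ``decreasing'' are meant in the weak sense. For a closed interval $J$, $|J|$ is its length and $\cl_J(x)$ is its point nearest to $x$. Logarithms are natural. A $C$ without arguments is an absolute constant that may change from line to line.

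\section{Preliminaries and Problem Statement}

\subsection{Totally Positive Models}

A finitely supported distribution $P$ on $\mathbb R^p$ is \MTP\ if
\[
P(x\vee y)\,P(x\wedge y)\ge P(x)\,P(y)\qquad\text{for all }x,y.
\]
A \emph{rounding} of $X$ applies an increasing map with finite range to each coordinate. A general distribution is \MTP\ if all its roundings are. This holds whenever a density with respect to a product measure satisfies the displayed inequality. We call $X$ \emph{signed} \MTP\ if it becomes \MTP\ after some coordinates are negated. The learner does not know which.

We use the following classical facts about finitely supported \MTP\ vectors (Fortuin et al., 1971; Ahlswede and Daykin, 1978; Karlin and Rinott, 1980). Functions need only be defined and monotone on the support, which is a lattice.
\begin{enumerate}
\item[(P1)] Marginals, roundings, and conditional distributions given $X_A=x_A$ are \MTP. So is the vector obtained by adjoining the output of a channel with a monotone likelihood ratio applied to one coordinate.
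\item[(P2)] $\Cov(f,g)\ge0$ for increasing $f$ and $g$ (the FKG inequality).
\item[(P3)] If $f$ is increasing, then $\E[f\mid X_A=x_A]$ is increasing in $x_A$.
\end{enumerate}
With the law of total covariance they give, for increasing $f,g$ and $A\subset B$,
\begin{equation}\label{eq:totalcov}
0\le\E\Cov(f,g\mid X_B)\le\E\Cov(f,g\mid X_A).
\end{equation}

\subsection{Hidden Sign-Valued Models}

In the hidden model, $X\in\{-1,+1\}^p$ is signed \MTP, and $Y$ is obtained by flipping each sign independently with a known probability $q\in[0,1/2)$. We put $c_q=1-2q$. By (P1), $Y$ is signed \MTP.

\subsection{Evaluating the Accuracy of the Predictions}

Fix monotone \emph{target functions} $\varphi_i:\mathbb R\to[0,1]$, and for $i\notin A$ define
\[
\mu_i(X_A)=\E[\varphi_i(X_i)\mid X_A],\qquad u_i(A)=\E\,\mu_i(X_A)^2 .
\]
The choice $\varphi_i(x)=\one\{x>t_i\}$ gives the conditional distribution function at any threshold. For sign-valued variables we take $t_i=0$, so that $\mu_i(X_A)=\P(X_i=+1\mid X_A)$. For a nonempty set $S$ of observed variables, the loss of predictors $\hat\mu_i$, $i\in S$, is
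\[
\mathcal L_S=\frac1{|S|}\sum_{i\in S}\E\left|\hat\mu_i(X_{S\setminus i})-\mu_i(X_{S\setminus i})\right| ,
\]
where the expectation is over a fresh sample. Each term is the prediction error considered by Bresler and Karzand and by Nikolakakis et al. Here $S$ may have any size.

\section{Main Results}

\subsection{Locality of Optimal Prediction}

\begin{theorem}[Bounded approximate Markov blankets]\label{thm:local}
For every $\eta>0$ there is an integer $K(\eta)$ with the following property. For every $p$, every signed \MTP\ vector $X\in\mathbb R^p$ and all monotone targets $\varphi_i$, there are sets $\mathcal N_i\subset\V\setminus i$ with $|\mathcal N_i|\le K(\eta)$ such that
\[
\frac1p\sum_{i=1}^p\E\left(\mu_i(X_{\V\setminus i})-\mu_i(X_{\mathcal N_i})\right)^2\le\eta .
\]
\end{theorem}

Some positivity is needed. Under the uniform distribution on sign vectors with product $+1$, each coordinate is determined by the others and is independent of any $p-2$ of them.

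The average over $i$ is also needed, even for trees. In a zero-field star with edge correlations $p^{-1/4}$, the majority of the leaves equals the center with probability tending to one. Yet any $K$ leaves have mutual information at most $K/\sqrt p$ with the center.

\subsection{Predictive Learning from All the Variables}

The algorithm works with a finitely valued vector $Q$ and targets $\varphi_i$ that are functions of $Q_i$. For binary data $Q=X$. For real data, $Q$ rounds $X$ at a bounded number of empirical quantiles (Appendix~\ref{app:learn}). The input is an estimate $\hat P_A$ of the law of $Q_A$ for each small set $A$, computed when it is needed. Let $\hat\mu_i(\cdot\,;A)$ be the conditional mean of $\varphi_i$ given $Q_A$ under $\hat P_{A\cup i}$, set to $0$ on null configurations. Let $\hat u_i(A)$ be its second moment under $\hat P_{A\cup i}$.

\begin{center}
\fbox{\parbox{0.92\linewidth}{\textbf{Algorithm 1} (forward selection with threshold $\eps$). For each $i\in S$:
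\begin{enumerate}
\item Start with $A=\emptyset$.
\item While some $j\in S\setminus(A\cup i)$ has $\hat u_i(A\cup j)>\hat u_i(A)+\eps$, add $j$ to $A$.
\item Return $\hat\mu_i=\hat\mu_i(\cdot\,;A)$.
\end{enumerate}}}
\end{center}

\begin{theorem}[Sufficient number of samples for predictive learning]\label{thm:learn}
For every $\eta\in(0,1)$ there are a constant $C(\eta)$ and a choice of parameters such that the following holds for every signed \MTP\ vector $X\in\mathbb R^p$, all monotone targets and every $\delta\in(0,1)$. Given
\[
n\ge C(\eta)\log(p/\delta)
\]
independent samples, with probability at least $1-\delta$ Algorithm~1 achieves $\mathcal L_S\le\eta$ simultaneously for all nonempty $S\subset\V$. For each $S$ it uses at most $C(\eta)\,np^2$ operations.
\end{theorem}

By (P1), the theorem applies to the observed layer of a hidden model without knowledge of the channels.

\subsection{Predictive Learning from Noisy Observations}

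\begin{theorem}[Hidden conditionals and optimal denoising]\label{thm:hidden}
In the hidden sign-valued model, let $\eta,\delta\in(0,1)$, and suppose that $n$ independent samples of $Y$ are given.
\begin{enumerate}
\item[(a)] There is a constant $C'(\eta)$ such that, if $n\ge C'(\eta)\,c_q^{-C'(\eta)}\log(p/\delta)$, then with probability at least $1-\delta$ Algorithm~1 with debiased marginals achieves $\mathcal L_S\le\eta$ for the hidden vector $X$, simultaneously for all nonempty $S$.
\item[(b)] If $n\ge C(c_q\eta)\log(p/\delta)$, one can compute functions $\hat\pi_i$ that, with probability at least $1-\delta$, satisfy
\[
\frac1p\sum_{i=1}^p\E\left|\hat\pi_i(Y)-\P(X_i=+1\mid Y_1,\dots,Y_p)\right|\le\eta .
\]
\end{enumerate}
For fixed $\eta$ and $q$, both procedures use $\mathcal O(np^2)$ operations.
\end{theorem}

Thresholding $\hat\pi_i$ at $1/2$ gives a bit error rate within $2\eta$ of that of the best decoder that knows the distribution. No inference in the underlying model is performed, and each bit is decoded from a table of constant size.

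\begin{theorem}[Necessary number of samples]\label{thm:lower}
Let $0<\eta<1/32$. Suppose an estimator uses $n$ samples of $Y$ and achieves $\mathcal L_\V\le\eta$ for $X$ with probability at least $1/2$, for every zero-field Ising model on a forest. Then
\[
n\ge\frac{\frac38\log\lfloor p/2\rfloor-\log2}{4096\,\eta^2(1-2q)^4}.
\]
\end{theorem}

\section{Discussion}

\subsection{Comparison with Prior Results}

For fixed $\eta<1/32$ and $q$, Theorems~\ref{thm:hidden}(a) and~\ref{thm:lower} give the sample complexity $\Theta(\log p)$. This is the order that Nikolakakis et al.\ obtained for pairwise marginals of trees. It thus persists without the tree, without a bound on the interactions, and with conditioning sets of any size.

The earlier results remain stronger in two respects. They hold for every target variable, and they are polynomial in $1/\eta$ and $1/c_q$. Our constants come from nested pigeonhole arguments and are far from the lower bound. We claim optimality only in $p$.

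\subsection{Theorem \ref{thm:local}: A Sketch of the Proof}\label{sec:sketch}

The proof introduces a hidden model even when the data are noiseless. We attach a noisy bit $Y_i$ to each target, and regress it greedily on boundedly many other bits. The residuals $r_i$ are nearly orthogonal, so any one event is correlated with only a bounded number of them.

We then reveal randomly chosen bits, called \emph{pins}, and follow the posterior means $m_i$. The number of pins ranges over about $\log p$ scales, and the difficulty is to keep errors from accumulating over them. There are four steps.
\begin{enumerate}
\item \emph{Order is preserved} (Appendix~\ref{app:order}). If two independent histories are continued with the same randomness, the one with the larger $m_i$ essentially stays larger.
\item \emph{Nonlocal levels freeze} (Appendix~\ref{app:freeze}). A pin that moves $m_i$ across a level $\theta$ nearly determines the event $\{m_i>\theta\}$. If this event is correlated with $r_i$, a pin can do so for only boundedly many $i$. Sparse pins therefore cannot cross such levels.
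\item \emph{A bounded range of scales creates no nonlocal information} (Appendix~\ref{app:range}). The posterior depends on a few of the seeds that generate the variables. Monotonicity lets us exchange these seeds for the variables themselves.
\item \emph{Descent} (Appendix~\ref{app:descent}). If a few pins carry nonlocal information about many variables, steps 2 and 3 produce such a configuration with a much larger ratio of variables to pins. This cannot continue forever.
\end{enumerate}

Several tools are known. Lemma~\ref{lem:pin}(i) is a form of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Lemma~\ref{lem:res}(ii) is the covariance comparison of Newman (1980). Graham and Grimmett (2006) used the monotone encoding by independent seeds to transfer influence theorems to dependent measures. Lemma~\ref{lem:order} keeps track of the deficit in a coupling proof of the four functions theorem; compare Gozlan et al.\ (2021). Lemma~\ref{lem:junta} combines the junta argument of Friedgut (1998) with the binary expansions of Bourgain et al.\ (1992). Theorem~\ref{thm:hidden}(b) passes from prediction to denoising as in Weissman et al.\ (2005). To our knowledge, the freezing lemma, the exchange of seeds for variables and the descent are new.

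\section{Conclusion}

Noise and latent variables can make the graph of a totally positive model complete. For the prediction of a typical variable, the model still behaves like one of bounded degree, and it can be learned accordingly. The true growth of $K(\eta)$ remains open, as does the optimal dependence of the sample size on the accuracy and the noise.

\appendix

\section{Preliminaries and Outline of Proof}

Lemma~\ref{lem:order} is used to prove Lemmas~\ref{lem:freeze} and~\ref{lem:range}, and these two give Proposition~\ref{prop:coarse}. Theorem~\ref{thm:local} follows from that proposition and Lemmas~\ref{lem:range} and~\ref{lem:last}.

\paragraph{Reduction.} After negating coordinates and replacing some $\varphi_i$ by $1-\varphi_i$, we may assume that $X$ is \MTP\ and each $\varphi_i$ is increasing. Take successively finer roundings $Q$ that generate the Borel sets, with targets $\E[\varphi_i(X_i)\mid Q_i]$. By martingale convergence, their quantities $u_i(A)$ converge to those of $X$. The error in Theorem~\ref{thm:local} is the average of $u_i(\V\setminus i)-u_i(\mathcal N_i)$, and there are finitely many choices of the sets. So we may assume that $X$ has finite support, provided $K$ does not depend on that support.

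\paragraph{The auxiliary layer.} Fix a nonempty $T\subset\V$. Through Appendix~\ref{app:descent}, $Y=(Y_i)_{i\in T}$ denotes $\{0,1\}$-valued variables that are independent given $X$, with
\[
\P(Y_i=1\mid X)=\tfrac14+\tfrac12\varphi_i(X_i).
\]
By (P1), $(X,Y)$ is \MTP. For $R\subset T$ and $z\in\{0,1\}^R$, let
\[
m_i(z)=\P(Y_i=1\mid Y_R=z),\qquad v_i(R)=\E\,m_i(Y_R)^2,\qquad \Psi_i^\theta(R)=\E\,(m_i(Y_R)-\theta)^+ .
\]
The function $m_i$ is increasing, and it lies in $[1/4,3/4]$ when $i\notin R$. By Jensen's inequality, $v_i$ and $\Psi^\theta_i$ increase with $R$.

\paragraph{Residuals.} Let $\omega>0$ be a parameter. Choose $A_i\subset T\setminus i$ so that
\[
r_i=Y_i-m_i(Y_{A_i})\quad\text{satisfies}\quad\E[r_iY_j]\le\omega\quad\text{for all }j\in T\setminus i .
\]
Adding a violating $j$ to $A_i$ raises $v_i$ by more than $\omega^2$, so we can take $|A_i|\le\omega^{-2}$. Note that $\E r_i=0$ and $|r_i|\le1$.

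\begin{lemma}\label{lem:res}
\textup{(i)} $\E[r_if]\ge0$ for every increasing $f$.

\textup{(ii)} If $B\subset T\setminus i$ and $f$ is a $[0,1]$-valued function of $Y_{A_i\cup B}$, then $\E[r_if]\le\omega|B|$.

\textup{(iii)} If $\omega\le\gamma^2/8$ and $f$ is $[0,1]$-valued, then at most $8/\gamma^2$ indices $i$ satisfy $\E[r_if]\ge\gamma/2$.
\end{lemma}

\begin{proof}
We have $\E[r_if]=\E\Cov(Y_i,f\mid Y_{A_i})$, which gives (i). For (ii), apply (P2) given $Y_{A_i}$ to $\sum_{j\in B}Y_j-f$, which is increasing once $Y_{A_i}$ is fixed. For (iii), part (i) gives $\E[r_ir_j]\le\E[r_iY_j]\le\omega$ for $i\ne j$. Summing over the $N$ indices in question, we get $N\gamma/2\le\|\sum r_i\|_2\le(N+N^2\omega)^{1/2}$, so $N\le8/\gamma^2$.
\end{proof}

An interval $J\subset[0,1]$ of positive length is \emph{$\gamma$-marked for $(i,R)$} if
\[
\E\left[r_i\cl_J(m_i(Y_R))\right]\ge\gamma|J| .
\]
The left side is additive when $J$ is cut into subintervals.

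\paragraph{Pins.} For a nonempty $S\subset T$, \emph{pins from $S$} are independent uniform elements $j_1,j_2,\dots$ of $S$, and $R(k)=\{j_1,\dots,j_k\}$. The symbols $\E$ and $\P$ are conditional on the pins. The bracket $\av{\cdot}$ averages over the pins and over a uniform $i\in S$. A ``fraction of indices'' is measured by this average.

For $0<\eps\le1/2$, a pair $(k_0,k_1)$ of positive integers is an \emph{$\eps$-plateau for $S$} if
\[
k_0\le\eps^2k_1\qquad\text{and}\qquad\av{v_i(R(k_1))-v_i(R(k_0))}\le\eps^2 .
\]

\begin{lemma}\label{lem:pin}
Let $k\ge1$, and let $R,R^*\subset T$ be fixed.

\textup{(i)} $\av{[v_i(R^*\cup R)-v_i(R^*\cup R(k))]^+}\le|R|/k$ and $\av{[\Psi^\theta_i(R)-\Psi^\theta_i(R(k))]^+}\le\sqrt{|R|/k}$.

\textup{(ii)} The mean $\bar Y=|S|^{-1}\sum_{j\in S}Y_j$ satisfies $\av{\E\Var(\bar Y\mid Y_{R(k)})}\le1/(4k)$.

\textup{(iii)} There is an $\eps$-plateau with $k\le k_0<k_1\le\Lambda(\eps)k$, where $\Lambda(\eps)=N^N$ and $N=\lceil\eps^{-2}\rceil$.
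\end{lemma}

\begin{proof}
By the chain rule for mutual information, $\sum_{l<k}\av{I(Y_i;Y_R\mid Y_{R^*\cup R(l)})}\le|R|$. By Pinsker's inequality, some $l<k$ therefore has
\[
\av{\E\left(m_i(Y_{R^*\cup R(l)\cup R})-m_i(Y_{R^*\cup R(l)})\right)^2}\le|R|/k .
\]
Monotonicity in the set gives the first claim of (i). Taking $R^*=\emptyset$ and using Cauchy--Schwarz gives the second. For (ii), estimate $\bar Y$ by $k^{-1}\sum_{l\le k}Y_{j_l}$. For (iii), one of the pairs $(N^lk,N^{l+1}k)$ with $0\le l<N$ works, since $0\le v_i\le1$.
\end{proof}

\section{Preservation of Order}\label{app:order}

Give each coordinate of $(X,Y)$ an independent uniform \emph{seed} in $(0,1)$. Given a state $z\in\{0,1\}^R$ and a list of coordinates, the \emph{run from $z$} visits the list in order. A coordinate that is not yet set is set to the quantile, at its seed, of its conditional law given the values set so far. The run has the conditional law given $Y_R=z$. By (P3) and induction, it is increasing in $z$ and in the seeds. All runs use the same seeds. We write $Z_k$ for the state on $R(k)$ of the run from $Z$ along the pins.

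\begin{lemma}\label{lem:order}
Let $(k_0,k_1)$ be an $\eps$-plateau for $S$. Given the pins, let $Z,Z'$ be independent copies of $Y_{R(k_0)}$, independent of the seeds. There are a deterministic $k^*\in[k_0,k_1)$ and random variables $\xi_i\ge0$ with $\av{\E\xi_i}\le4\eps$ such that $W=Z_{k^*}$ and $W'=Z'_{k^*}$ satisfy
\begin{align}
m_i(W\vee W')-m_i(W)&\le(m_i(Z')-m_i(Z))^++\xi_i,\label{eq:join}\\
m_i(W\vee W')-m_i(W\wedge W')&\le|m_i(Z')-m_i(Z)|+\xi_i.\label{eq:sandwich}
\end{align}
The same $k^*$ works when $Y$ is replaced by $1-Y$.
\end{lemma}

\begin{proof}
For states $z,z'$ on the same set, with $P$ the marginal law of $Y$ on that set, define
\begin{align*}
\Sigma(z,z')&=\log\frac{P(z\vee z')P(z\wedge z')}{P(z)P(z')},\\
e_j(z,z')&=m_j(z\vee z')-m_j(z\wedge z')-|m_j(z)-m_j(z')| .
\end{align*}
Both are nonnegative. Also $\E\Sigma(Z,Z')\le2H(Y_{R(k_0)})\le2k_0\log2$, where $H$ is the entropy.

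Extend $z$ and $z'$ to a new coordinate $j$, and put $a=m_j(z)$ and $a'=m_j(z')$. Because the seed is common, the join and meet of the two new bits are Bernoulli with parameters $a\vee a'$ and $a\wedge a'$. The entropy terms cancel, so the expected change of $\Sigma$ is
\[
-d\big(a\vee a'\,\|\,m_j(z\vee z')\big)-d\big(a\wedge a'\,\|\,m_j(z\wedge z')\big)\le-e_j(z,z')^2 .
\]
Here $d$ is the binary KL divergence, and we used Pinsker's inequality. If $j$ is already set, then $\Sigma$ does not change and $e_j=0$. Since $\Sigma\ge0$ and the next pin is uniform on $S$,
\[
\sum_{k=k_0}^{k_1-1}\av{\E\,e_i(Z_k,Z'_k)^2}\le2k_0\log2 .
\]
As $k_1-k_0\ge3k_1/4$, some $k^*$ has $\av{\E\,e_i(W,W')}\le2\eps$. Set
\[
\xi_i=e_i(W,W')+|m_i(W)-m_i(Z)|+|m_i(W')-m_i(Z')| .
\]
By the plateau property, each of the last two terms has mean at most $\eps$. Both inequalities follow from the definition of $e_i$ and the monotonicity of $m_i$. The construction is unchanged under $Y\mapsto1-Y$ with reflected seeds.
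\end{proof}

\section{Marked Levels Are Not Crossed}\label{app:freeze}

\begin{lemma}\label{lem:freeze}
Let $(k_0,k_1)$ be an $\eps$-plateau for $S$, and let $k_1\le k_2\le\eps|S|$. Put
\[
G_i(\theta)=\Psi_i^\theta(R(k_2))-\Psi_i^\theta(R(k_0)).
\]
Let $J\subset[0,1]$ have length $w>0$, let $\gamma\in(0,1)$, and suppose $\omega\le\gamma^2/8$. Then
\[
\av{\one\{J\text{ is $\gamma$-marked for }(i,R(k_0))\}\Big(\max_{\theta\in J}G_i(\theta)-w\Big)^+}\le\frac{C\sqrt\eps}{\gamma^6w^3}.
\]
\end{lemma}

The function $G_i$ is $1$-Lipschitz, since its derivative is a difference of two probabilities.

\begin{proof}
\emph{Step 1: a robust cut.} Fix the first $k_0$ pins and an $i$ for which $J$ is marked. Write $m=m_i(Y_{R(k_0)})$ and $\kappa=\gamma/8$. Cut $J$ into $\lceil1/\kappa\rceil$ pieces of equal length $\rho$, so that $\gamma w/9\le\rho\le\kappa$. Averaging over the pieces, we find one, $[a,b]$, with
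\[
\rho^{-1}\E[r_i\cl_{[a,b]}(m)]-\P(a<m<b)\ge7\kappa .
\]
Comparing any $[0,1]$-valued $f$ with $(\cl_{[a,b]}(m)-a)/\rho$ gives
\[
\E[r_if]\ge7\kappa-\E[f;m\le a]-\E[1-f;m\ge b].
\]
The constant functions show that $\P(m\le a)$ and $\P(m\ge b)$ are at least $7\kappa$. Let $a'\le a$ be the largest number with $\P(a'\le m\le a)\ge\kappa$, and let $b'\ge b$ be the smallest with $\P(b\le m\le b')\ge\kappa$. The intervals $(a',a]$ and $[b,b')$ each have probability less than $\kappa$. Hence
\begin{equation}\label{eq:cut}
\E[f;m\le a']+\E[1-f;m\ge b']\le\kappa\quad\Longrightarrow\quad\E[r_if]\ge\gamma/2 .
\end{equation}
The numbers $a,b,a',b'$ depend only on $i$ and the first $k_0$ pins.

\emph{Step 2: a symmetric measure.} Take three independent copies $Z,\tilde Z,Z'$ of $Y_{R(k_0)}$. Let $W,\tilde W,W'$ be their runs at the time $k^*$ of Lemma~\ref{lem:order}. For $k\ge k^*$ and $j\in S$ define
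\[
\Delta_j(k)=m_j\big((W\vee W')_k\big)-m_j(Z_k),\qquad\tilde\Delta_j(k)=m_j\big((\tilde W\vee W')_k\big)-m_j(Z'_k).
\]
Let $\mathcal G_k$ be generated by the three initial states, the first $k$ pins and the seeds of $Y_{R(k)}$. The value of $m_j$ along each run is a martingale for $(\mathcal G_k)$. So $\Delta_j$ and $\tilde\Delta_j$ are martingales, with values in $[0,1]$. All of these remain martingales if we also condition on the whole sequence of pins. By monotonicity of runs,
\begin{equation}\label{eq:dom}
m_j(Z'_k)\le m_j(Z_k)+\Delta_j(k),\qquad m_j(\tilde Z_k)\le m_j(Z'_k)+\tilde\Delta_j(k).
\end{equation}

Let $C_{ij}(k)=\Cov(Y_i,Y_j\mid Y_{R(k)}=Z_k)\ge0$. For a nonnegative random function $F$ of $(i,j,k)$, or the indicator of an event, define
\[
\nu(F)=\av{\E\sum_{k=k^*}^{k_2-1}\frac1{|S|}\sum_{j\in S}C_{ij}(k)^2\,F(i,j,k)} .
\]
This measure is symmetric in $i$ and $j$.

If the next pin $j$ is new, $m_i(Z_k)$ changes by $C_{ij}(y-m_j)/(m_j(1-m_j))$, where $y$ is the new bit and $m_j=m_j(Z_k)\in[1/4,3/4]$. If $j$ is not new, then $C_{ij}=0$. So, given $\mathcal G_k$,
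\begin{equation}\label{eq:qv}
\text{the increment of }m_i(Z_k)\text{ has variance between }\frac1{|S|}\sum_{j\in S}C_{ij}^2\text{ and }\frac6{|S|}\sum_{j\in S}C_{ij}^2 .
\end{equation}
With probability $\Delta_j(k)$, the new bit is $1$ in the run from $W\vee W'$ and $0$ in the run from $Z$. Then $m_i$ does not fall in the first run and falls by at least $C_{ij}$ in the second. So the increment of $\Delta_i$ has conditional variance at least $|S|^{-1}\sum_jC_{ij}^2\Delta_j$.

For a $[0,1]$-valued martingale, the expected sum of squared increments after a stopping time is at most its expected value at that time. Thus, for any stopping times $\ell_i\ge k^*$,
\begin{equation}\label{eq:stuck}
\nu\big(\one\{k\ge\ell_i\}\,\Delta_j(k)\big)\le\av{\E[\Delta_i(\ell_i);\ell_i<k_2]} .
\end{equation}

Put $s=\sqrt\eps$. First let $\ell_i=k^*$ on $\{m_i(Z')\le m_i(Z)\}$ and $\ell_i=\infty$ elsewhere. By \eqref{eq:join} and \eqref{eq:stuck},
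\begin{equation}\label{eq:below}
\nu\big(m_i(Z')\le m_i(Z),\ \Delta_j(k)\ge s\big)\le4\eps/s .
\end{equation}
Next let $\ell_i$ be the first time that $\Delta_i<s$. Applying \eqref{eq:stuck} and then exchanging $i$ and $j$ gives
\begin{equation}\label{eq:swap}
\nu\big(\Delta_i(k)\ge\rho/8,\ \Delta_j(k)<s\big)\le8s/\rho .
\end{equation}

\emph{Step 3: states near the cut do not move.} Let $\mathcal E_i$ be the event that $J$ is marked for $i$ and
\[
a'\le m_i(Z),\qquad m_i(Z)+\rho/2\le m_i(\tilde Z)\le b' .
\]
Let $\sigma_i$ be the first $k\ge k^*$ at which $|m_i(Z_k)-m_i(Z)|$ or $|m_i(\tilde Z_k)-m_i(\tilde Z)|$ exceeds $\rho/8$. On $\mathcal E_i\cap\{k<\sigma_i\}$, \eqref{eq:dom} gives $\Delta_i(k)+\tilde\Delta_i(k)\ge\rho/4$.

Apply \eqref{eq:join} to the pair $(Z',\tilde Z)$ and use the maximal inequality. The event that $m_i(Z')\ge m_i(\tilde Z)$ and $\tilde\Delta_i$ ever reaches $\rho/8$ has average probability at most $32\eps/\rho$. By \eqref{eq:qv}, the $\nu$-mass from that hitting time on is at most this probability. Together with \eqref{eq:swap}, this gives
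\begin{equation}\label{eq:above}
\nu\big(\mathcal E_i,\ k<\sigma_i,\ m_i(Z')\ge m_i(\tilde Z),\ \Delta_j(k)<s\big)\le(32\eps+8s)/\rho .
\end{equation}

Now fix the pins, the seeds, $Z$ and $\tilde Z$. This determines $\mathcal E_i$, $\sigma_i$ and $C_{ij}(k)$. Regard $f_{j,k}=\one\{\Delta_j(k)\ge s\}$ as a function of the remaining variable $Z'$, which has the law of $Y_{R(k_0)}$. \emph{This function does not depend on $i$.} Let $\beta_{ijk}$ be the sum in the hypothesis of \eqref{eq:cut} for $f=f_{j,k}$.

On $\mathcal E_i$, the condition $m_i(Z')\le a'$ implies $m_i(Z')\le m_i(Z)$, and $m_i(Z')\ge b'$ implies $m_i(Z')\ge m_i(\tilde Z)$. So \eqref{eq:below} and \eqref{eq:above} give
\[
\nu\big(\one\{\mathcal E_i,k<\sigma_i\}\,\beta_{ijk}\big)\le C\sqrt\eps/\rho .
\]
On the other hand, by \eqref{eq:cut} and Lemma~\ref{lem:res}(iii), for each $(j,k)$ at most $8/\gamma^2$ marked indices $i$ have $\beta_{ijk}\le\kappa$. Therefore
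\[
\nu(\mathcal E_i,\ k<\sigma_i)\le\frac{C\sqrt\eps}{\rho\kappa}+\frac8{\gamma^2}\cdot\frac{k_2}{|S|}\le\frac{C\sqrt\eps}{\rho\gamma}.
\]
By \eqref{eq:qv}, and by the plateau property for the steps before $k^*$,
\[
\av{\E\big[(m_i(Z_{\sigma_i\wedge k_2})-m_i(Z))^2;\mathcal E_i\big]}\le\eps^2+\frac{C\sqrt\eps}{\rho\gamma}.
\]
Replacing $Y$ by $1-Y$ exchanges the roles of $Z$ and $\tilde Z$ and preserves \eqref{eq:cut}, with $1-f$ in place of $f$. So the same bound holds for $\tilde Z$. By Markov's inequality, $\alpha_i=\P(\mathcal E_i,\sigma_i\le k_2)$ satisfies
\begin{equation}\label{eq:alpha}
\av{\alpha_i}\le C\sqrt\eps/(\rho^3\gamma).
\end{equation}

\emph{Step 4: conclusion.} Fix the pins and a marked $i$. Let $c=(a+b)/2$ and $M=m_i(Y_{R(k_2)})$. By the martingale property,
\[
G_i(c)=\E[(M-c)^+;m\le c]+\E[(c-M)^+;m>c].
\]
We bound the first term in two parts.

Represent the part $a'\le m\le c$ by $Z$. The independent event $b\le m_i(\tilde Z)\le b'$ has probability at least $\kappa$, and on it $\mathcal E_i$ holds. So this part is at most $\rho/8+\alpha_i/\kappa$.

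Represent the part $m<a'$ by $Z'$. The independent event $\{a'\le m_i(Z)\le a,\ b\le m_i(\tilde Z)\le b'\}$ has probability at least $\kappa^2$ and lies in $\mathcal E_i$. On it, if $\sigma_i>k_2$, then \eqref{eq:dom} gives $m_i(Z'_{k_2})\le c+\Delta_i(k_2)$. By the martingale property of $\Delta_i$ and \eqref{eq:join}, this part is at most $(\alpha_i+\E\xi_i)/\kappa^2$.

The second term is symmetric. Hence $G_i(c)\le\rho/4+4(\alpha_i+\E\xi_i)/\kappa^2$. Every point of $J$ is within $w-\rho/2$ of $c$, and $G_i$ is $1$-Lipschitz. The lemma follows from \eqref{eq:alpha} and $\rho\ge\gamma w/9$.
\end{proof}

\section{A Bounded Range of Scales}\label{app:range}

For $\zeta\in(0,1/2)$, let $\psi(x)=\one\{x>1-\zeta\}-\one\{x<\zeta\}$.

\begin{lemma}\label{lem:junta}
Let $f$ be an increasing $[0,1]$-valued function of finitely many independent uniform seeds $U_j$. Suppose $\sum_j\E[f\psi(U_j)]\le w^2\le1$. Then $\|f-\E[f\mid U_B]\|_2\le2w$ for some set $B$ whose size is bounded in terms of $\zeta$ and $w$.
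\end{lemma}

\begin{proof}
Put $c_j=\E[f\psi(U_j)]$, $g_j(x)=\E[f\mid U_j=x]$, $\hat U_j=\cl_{[\zeta,1-\zeta]}(U_j)$ and $\hat f=\E[f\mid\hat U]$. By monotonicity, resampling $U_j$ given $\hat U_j$ changes $f$ in $L^1$ by at most $2\E|g_j(U_j)-g_j(\hat U_j)|\le2c_j$. Resampling the seeds one at a time gives $\|f-\hat f\|_2^2\le\|f-\hat f\|_1\le2w^2$.

The function $\hat f$ is increasing, and the range of $\E[\hat f\mid U_j]$ has length $I_j=c_j/\zeta$. Expand each seed in binary. Let $D_{j,l}$ be $\hat f$ minus its average over the $l$-th bit of $U_j$. Switching that bit on adds $2^{-l}$ to $U_j$, so monotonicity gives $\|D_{j,l}\|_1\le2^{-l}I_j$.

Let $B=\{j:I_j\ge\beta\}$. Since $\sum_jI_j\le1/\zeta$, we have $|B|\le1/(\zeta\beta)$. By hypercontractivity, the part of Fourier--Walsh degree at most $d$ of a function $D$ has $L^2$ norm at most $3^{d/2}\|D\|_{4/3}$ (O'Donnell, 2014, Chapter 9). Splitting the expansion of $\hat f$ at degree $d$ gives
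\[
\|\hat f-\E[\hat f\mid U_B]\|_2^2\le\frac1d\sum_{j,l}\|D_{j,l}\|_2^2+3^d\sum_{j\notin B}\sum_l\|D_{j,l}\|_{4/3}^2\le\frac1{d\zeta}+\frac{3^d\sqrt\beta}\zeta .
\]
Here we used $\|D\|_2^2\le\|D\|_1$ and $\|D\|_{4/3}^2\le\|D\|_1^{3/2}$ for $|D|\le1$. Choose $d$, and then $\beta$, to make the bound at most $w^2/4$. The triangle inequality and the $L^2$ optimality of $\E[f\mid U_B]$ finish the proof.
\end{proof}

\begin{lemma}\label{lem:range}
Let $1/w\ge2$ be an integer, $L\ge1$, and $(k_0,k_1)$ an $\eps$-plateau for $S$ with $\eps\le w^3$. Let $\D$ be a list of at most $Lk_0$ coordinates of $(X,Y)$ that is determined by the pins and begins with $Y_{j_1},\dots,Y_{j_{k_1}}$. Put
\[
m_i=m_i(Y_{R(k_0)}),\qquad M_i=\E[Y_i\mid\D],\qquad G_i(\theta)=\E(M_i-\theta)^+-\E(m_i-\theta)^+ .
\]
There are sublists $B_i$ of $\D$ with $|B_i|\le K_1(w,L)$, and numbers $\mathrm{err}_i\ge0$ with $\av{\mathrm{err}_i}\le13w$, all determined by the pins, such that $r_i'=Y_i-\E[Y_i\mid Y_{A_i},B_i]$ satisfies
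\begin{equation}\label{eq:range}
\E[r'_i\cl_J(M_i)]\le w^{-1}\E[r_i\cl_{[a,b]}(m_i)]+G_i(a)+G_i(b)+\mathrm{err}_i
\end{equation}
for all multiples $a<b$ of $w$ in $[0,1]$ and all closed intervals $J\subset[a,b]$.
\end{lemma}

\begin{proof}
Generate $\D$ by the run from $Z=Y_{R(k_0)}$, with seeds $U$. Generate the other coordinates of $(X,Y)$ from their conditional law. Then $M_i=M_i(Z,U)$ is increasing in both arguments.

\emph{Step 1: $Z$ matters only through $m_i$.} The runs from $Z$ and from an independent copy $Z'$ lie between the runs from $W\wedge W'$ and $W\vee W'$. By \eqref{eq:sandwich},
\[
\E\big[\,|M_i(Z,U)-M_i(Z',U)|\ \big|\ Z,Z'\big]\le|m_i(Z)-m_i(Z')|+\E[\xi_i\mid Z,Z'].
\]
The functions $\chi_l(x)=(1-|x/w-l|)^+$, $l=0,\dots,1/w$, sum to one on $[0,1]$. Let $\pi_l=\E\chi_l(m_i)$. If $\pi_l\ge w^2$, define
\[
h_l(U)=\pi_l^{-1}\,\E\big[\chi_l(m_i(Z'))\,M_i(Z',U)\ \big|\ U\big],
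\]
and otherwise set $h_l=0$. Each $h_l$ is increasing, with values in $[0,1]$. The support of $\chi_l$ has diameter $2w$, and the indices with $\pi_l<w^2$ have total weight at most $2w$. So
\begin{equation}\label{eq:levels}
\sum_l\E\big[\chi_l(m_i)\,|M_i-h_l|\big]\le4w+w^{-2}\E\xi_i .
\end{equation}

\emph{Step 2: few seeds matter.} Let $\zeta=w^{10}/L$ and $c_i=\sum_j\E[M_i\psi(U_j)]\ge0$. The sum $\sum_j\psi(U_j)$ is centered, is independent of $Z$, and has variance at most $2\zeta Lk_0$. The average of $M_i-m_i$ over $i\in S$ equals $\E[\bar Y\mid\D]-\E[\bar Y\mid Z]$. By Cauchy--Schwarz and Lemma~\ref{lem:pin}(ii),
\[
\av{c_i}\le\sqrt{2\zeta Lk_0/(4k_0)}\le w^5 .
\]
So $c_i>w^4$ for at most a fraction $w$ of the indices. For these, set $B_i=\emptyset$ and $\mathrm{err}_i=1$. Then \eqref{eq:range} holds, because its left side is at most $1$ and all the terms on its right side are nonnegative.

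For the other indices, $\sum_j\E[h_l\psi(U_j)]\le w^{-2}c_i\le w^2$, since $\E[M_i(z,U)\psi(U_j)]\ge0$ for each fixed $z$. Apply Lemma~\ref{lem:junta} to every $h_l$, and let $B_i$ be the union of the resulting sets. The functions $\bar h_l=\E[h_l\mid U_{B_i}]$ are increasing and within $2w$ of $h_l$ in $L^2$. As $Z$ and $U$ are independent, \eqref{eq:levels} holds for $\bar h_l$ with $6w$ in place of $4w$.

Define $H(x,U)=\sum_l\chi_l(x)H_l(U)$, where
\[
H_l=\min J\ \text{ if }lw\le a,\qquad H_l=\cl_J(\bar h_l)\ \text{ if }a<lw<b,\qquad H_l=\max J\ \text{ if }lw\ge b .
\]
Then $\E|\cl_J(M_i)-H(m_i,U)|\le\sum_l\E[\chi_l(m_i)|\cl_J(M_i)-H_l|]$. The terms with $lw\le a$ contribute at most
\[
\E[(M_i-a)^+;m_i\le a+w]\le G_i(a)+w,
\]
by the conditional Jensen inequality given $Z$. The terms with $lw\ge b$ similarly contribute at most $G_i(b)+w$. With $\mathrm{err}_i=8w+w^{-2}\E\xi_i$, we obtain
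\begin{equation}\label{eq:approx}
\E|\cl_J(M_i)-H(m_i,U)|\le G_i(a)+G_i(b)+\mathrm{err}_i .
\end{equation}
Including the exceptional indices, $\av{\mathrm{err}_i}\le w+8w+4w$.

\emph{Step 3: exchanging seeds for variables.} The function $H$ is $w^{-1}$-Lipschitz in $x$ and does not vary with $x$ outside $[a,b]$. Hence
\[
F(x,U)=w^{-1}\cl_{[a,b]}(x)-H(x,U)
\]
is increasing in $x$. It is decreasing in $U$, and it involves only the seeds of $B_i$.

Given $(X,Y)$, the seeds are independent, and $U_j$ is uniform on an interval $[P_j^<,P_j^\le]$. Here $P_j^<$ and $P_j^\le$ are the conditional probabilities, given the earlier coordinates of $\D$, that coordinate $j$ is less than, or at most, its realized value. So we may write $U_j=(1-t_j)P_j^<+t_jP_j^\le$, with independent uniform $t_j$ that are independent of $(X,Y)$.

Condition on the $t_j$, on $Y_{A_i}$ and on the values of the coordinates in $B_i$. For $j\in B_i$, (P3) shows that $U_j$ is a \emph{decreasing} function of the remaining coordinates of $(X,Y)$. Thus $F(m_i,U)$ is an increasing function of them, and (P2) gives $\E[r_i'F(m_i,U)]\ge0$. With \eqref{eq:totalcov},
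\[
\E[r_i'H(m_i,U)]\le w^{-1}\E[r_i'\cl_{[a,b]}(m_i)]\le w^{-1}\E[r_i\cl_{[a,b]}(m_i)].
\]
Since $|r_i'|\le1$, this and \eqref{eq:approx} prove \eqref{eq:range}.
\end{proof}

\section{The Descent and the Proof of Theorem \ref{thm:local}}\label{app:descent}

\begin{proposition}\label{prop:coarse}
For all $\gamma,\eps_0\in(0,1/8)$ there are $\omega,t>0$, depending only on $\gamma$ and $\eps_0$, such that the following holds. If $|T|\ge1/t$, then there is an $\eps_0$-plateau $(k_0,k_1)$ for $T$ with $k_0\ge t|T|$, $k_1\le\eps_0|T|$ and
\begin{equation}\label{eq:coarse}
\av{\E[r_i\,m_i(Y_{R(k_0)})]}\le8\gamma .
\end{equation}
\end{proposition}

\begin{proof}
Let $\rho=1/\lceil1/(4\gamma)\rceil$ and $\tau=\rho\gamma/20$. We may decrease $\eps_0$ so that $\eps_0^2\le\gamma\tau^2/2$. Steps 2--4 specify $\omega$ and a function $s_0(\cdot)$ in terms of $\gamma$ alone. Put $h=\lceil\eps_0^{-2}\rceil$ and
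\[
N_0=\lceil1/\eps_0\rceil,\qquad N_{l+1}=\left\lceil\max\left\{2N_l/\eps_0^2,\ 16^{s_0(8N_l/\tau^2)}/\gamma\right\}\right\rceil,\qquad t=1/(2N_h).
\]
For some $l<h$, the pair $(k_0,k_1)=(\lfloor|T|/N_{l+1}\rfloor,\lfloor|T|/N_l\rfloor)$ is an $\eps_0$-plateau for $T$. Let $\lambda=8N_l/\tau^2$. We assume that \eqref{eq:coarse} fails and derive a contradiction.

\emph{Step 1: a nonlocal level shared by many variables.} Write $R^*=R(k_0)$ and $m_i^*=m_i(Y_{R^*})$. Cut $[0,1]$ into intervals of length $\rho$. By averaging, for one of them, $I$, the quantities
\[
b_i=\rho^{-1}\E[r_i\cl_I(m_i^*)]-\P(m_i^*\in\operatorname{int}I)\le1
\]
have $\av{b_i}\ge8\gamma-\rho\ge4\gamma$. So $b_i\ge2\gamma$ for at least a fraction $2\gamma$ of the indices.

Let $v_i^+$ be the mean of $v_i(R(k_1))$ given the first $k_0$ pins. By the plateau property, $v_i^+-v_i(R^*)>\tau^2/2$ for at most a fraction $\gamma$. We can therefore fix the first $k_0$ pins so that
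\[
S_0=\{i\in T:\ b_i\ge2\gamma,\ v_i^+-v_i(R^*)\le\tau^2/2\}
\]
has $|S_0|\ge\gamma|T|\ge16^{s_0(\lambda)}|R^*|$.

Let $\theta$ be the midpoint of $I$, and define the \emph{deficit} $d_i(R)=\Psi_i^\theta(R^*)-\Psi_i^\theta(R)$. We claim the following.
\begin{enumerate}
\item[$(\star)$] For every $R\subset T$, all but at most $\lambda|R|$ indices $i\in S_0$ have this property: if $d_i(R)\le8\tau$, then $[\theta,\theta+w]$ is $\gamma$-marked for $(i,R)$ for every $w\in(0,\tau]$.
\end{enumerate}
By Lemma~\ref{lem:pin}(i) and Jensen's inequality,
\[
\sum_{i\in T}[v_i(R^*\cup R)-v_i^+]^+\le\frac{|T||R|}{k_1-k_0}\le4N_l|R| .
\]
So all but $\lambda|R|$ indices of $S_0$ have $v_i(R^*\cup R)-v_i(R^*)\le\tau^2$. For such an $i$, let $f=(\cl_{[\theta,\theta+w]}(m_i(Y_R))-\theta)/w$. Since $\E[m_i(Y_R)f]=\E[m_i(Y_{R^*\cup R})f]$,
\[
\E[(m_i^*-\theta)f]\ge\E[(m_i(Y_R)-\theta)f]-\tau\ge\Psi_i^\theta(R)-w-\tau .
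\]
Outside $\operatorname{int}I$ we have $|m_i^*-\theta|\ge\rho/2$. Comparing $f$ with $(\cl_I(m_i^*)-\min I)/\rho$, we get
\begin{align*}
\E[r_if]&\ge b_i-\frac2\rho\,\E\big[|m_i^*-\theta|\,|f-\one\{m_i^*>\theta\}|\big]\\
&=b_i-\frac2\rho\left(\Psi_i^\theta(R^*)-\E[(m_i^*-\theta)f]\right)\ge2\gamma-\frac2\rho\,(d_i(R)+2\tau).
\end{align*}
This is at least $\gamma$ when $d_i(R)\le8\tau$, which proves $(\star)$.

Call $(R,S)$ a \emph{$d$-pair} if $R\subset T$, $\emptyset\ne S\subset S_0$, and $d_i(R)\le d$ for all $i\in S$. Thus $(R^*,S_0)$ is a $0$-pair. Nothing is marked for the empty set, so $(\star)$ shows that $R\ne\emptyset$ in every $8\tau$-pair. From now on the pins are fresh pins from the current set $S$, and $(k_0,k_1)$ denotes a plateau for $S$.

\emph{Step 2: improving the deficit.} For $0<\beta\le\tau$ there is $\Lambda_1(\beta)\le\exp(C(\gamma)\beta^{-24})$ with the following property.
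\begin{quote}
Let $(R,S)$ be a $d$-pair and $(R',S)$ a $7\tau$-pair, with $|S|\ge\lambda\Lambda_1(\beta)\max(|R|,|R'|)$. Then there is a $(d+\beta)$-pair $(R'',S')$ with $S'\subset S$, $|S'|\ge|S|/2$ and $|R''|\le\Lambda_1(\beta)|R'|$.
\end{quote}
Require $\omega\le\gamma^2/8$. Let $w=\beta/3$, let $\eps=c(\gamma)w^8$ with $c(\gamma)$ small, and put $\Lambda_1(\beta)=2\Lambda(\eps)/\eps^3$. Apply Lemma~\ref{lem:pin}(iii) with $k=\lceil|R'|/\eps^2\rceil$ to obtain a plateau. Set $k_2=\max(k_1,\lceil|R|/\eps^2\rceil)$, so that $\lambda k_2\le\eps|S|$.

By Lemma~\ref{lem:pin}(i), outside a fraction $\eps/\tau+\eps/w$ of the indices,
\[
d_i(R(k_0))\le8\tau\qquad\text{and}\qquad d_i(R(k_2))\le d+w .
\]
By $(\star)$, outside a further fraction $\eps$, the interval $[\theta,\theta+w]$ is $\gamma$-marked for $(i,R(k_0))$. By Lemma~\ref{lem:freeze}, outside a further fraction $C\sqrt\eps/(\gamma^6w^4)$, we have $G_i(\theta)\le2w$, and hence $d_i(R(k_0))\le d+3w$. These fractions sum to at most $1/2$ if $c(\gamma)$ is small. Take $R''=R(k_0)$ for a suitable realization of the pins.

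\emph{Step 3: shrinking $R$.} There is $\Lambda_2=\Lambda_2(\gamma)$ such that the following holds for every $L\ge1$, if $\omega$ is small enough in terms of $\gamma$ and $L$.
\begin{quote}
Let $(R,S)$ be a $3\tau$-pair with $|S|\ge\lambda\Lambda_2|R|$. Then there is a $7\tau$-pair $(R',S')$ with $S'\subset S$, $|S'|\ge|S|/2$ and $|R'|\le|R|/L$.
\end{quote}
Let $J=[\theta,\theta+\tau]$. Choose $w<\gamma\tau/58$ with $1/w$ an integer, choose $\eps\le w^3$ small in terms of $w$, and put $\Lambda_2=2/\eps^3$.

By $(\star)$, $J$ is $\gamma$-marked for $(i,R)$ for some $i\in S\setminus R$. Lemma~\ref{lem:res}(ii) then gives $|R|\ge\gamma\tau/\omega$. For small $\omega$, the number $k=\lfloor|R|/(L\Lambda(\eps))\rfloor$ is therefore positive. Apply Lemma~\ref{lem:pin}(iii) with this $k$, and set $k_2=\lceil|R|/\eps^2\rceil$. Then
\[
k_1\le|R|/L,\qquad k_2/k_0\le4L\Lambda(\eps)/\eps^2,\qquad\lambda k_2\le\eps|S| .
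\]
Apply Lemma~\ref{lem:range} to $\D=(Y_{j_1},\dots,Y_{j_{k_2}})$. The resulting $K_1$ depends only on $\gamma$ and $L$. Require $\omega K_1\le w^2$ and $\omega\le w^4/8$. For $i\notin R(k_2)$, Lemma~\ref{lem:res}(ii) gives
\begin{equation}\label{eq:rr}
\|r_i-r_i'\|_2^2=\E\big[r_i\,\E[Y_i\mid Y_{A_i},B_i]\big]\le w^2 .
\end{equation}

Call the intervals $[lw,(l+1)w]\subset[0,1]$ \emph{cells}. Consider the indices $i$ such that:
\begin{enumerate}
\item[(a)] $i\notin R(k_2)$, $d_i(R(k_2))\le4\tau$, and $J$ is $\gamma$-marked for $(i,R(k_2))$;
\item[(b)] $G_i\le2w$ on every cell that is $w^2$-marked for $(i,R(k_0))$;
\item[(c)] $\mathrm{err}_i\le52w$.
\end{enumerate}
By Lemma~\ref{lem:pin}(i) and $(\star)$, condition (a) fails for at most a fraction $2\eps+\eps/\tau$. By Lemma~\ref{lem:freeze}, (b) fails for at most a fraction $C\sqrt\eps\,w^{-17}$. Condition (c) fails for at most a fraction $1/4$. For small $\eps$, we can thus fix the pins so that at least half of $S$ satisfies all three.

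For such an $i$, some $w^2$-marked cell meets $J$. Otherwise, let $[a,b]\supset J$ be a maximal union of consecutive unmarked cells. Then $\E[r_i\cl_{[a,b]}(m_i)]\le w^2$. Each endpoint either belongs to a marked cell or is $0$ or $1$, where $G_i$ vanishes. So (a), \eqref{eq:rr} and \eqref{eq:range} give
\[
\gamma\tau\le\E[r_i\cl_J(M_i)]\le w+w+2w+2w+52w=58w,
\]
a contradiction. Since $G_i$ is $1$-Lipschitz, it follows that $G_i(\theta)\le2w+\tau\le2\tau$. Thus $d_i(R(k_0))\le6\tau$, and we take $R'=R(k_0)$.

\emph{Step 4: iteration.} Fix $L=2^8\Lambda_1(\tau)$, and fix $\omega$ to meet the requirements above. Step 2 with $\beta=\tau$, followed by Step 3, gives the following.
\begin{enumerate}
\item[$(\star\star)$] Let $(R,S)$ be a $2\tau$-pair and $(R',S)$ a $7\tau$-pair, with $|R'|\le|R|$ and $|S|\ge2\lambda\Lambda_1(\tau)\Lambda_2|R|$. Then there is a $7\tau$-pair $(R'',S')$ with $S'\subset S$, $|S'|\ge|S|/4$ and $|R''|\le2^{-8}|R'|$.
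\end{enumerate}
Let $\beta_s=C'(\gamma)s^{-1/24}$, with the constant chosen so that $\Lambda_1(\beta_s)\le2^s$ whenever $\beta_s\le\tau$. Define $s_0=s_0(\lambda)$ as the least positive integer with
\[
2^{s_0}\ge2\lambda\Lambda_1(\tau)\Lambda_2\qquad\text{and}\qquad\sum_{n\ge0}\beta_{2^ns_0}\le\tau .
\]
Suppose $(R,S)$ is a $d$-pair with $d\le\tau$ and $|S|\ge16^s|R|$, where $s\ge s_0$. Starting from $R'=R$, apply $(\star\star)$ a total of $s$ times, always with the same $R$. This is allowed because the current subset of $S$ always has size at least $4^s|R|$. The result is a $7\tau$-pair $(R',S')$ with
\[
S'\subset S,\qquad|S'|\ge4^s|R|,\qquad|R'|\le2^{-8s}|R| .
\]
Apply Step 2 with $\beta=\beta_s$ to $(R,S')$ and $(R',S')$. It yields a $(d+\beta_s)$-pair $(R'',S'')$ with $|S''|/|R''|\ge2^{9s-1}\ge16^{2s}$.

Thus $s$ can be doubled at a cost $\beta_s$ in the deficit. Starting from $(R^*,S_0)$, we obtain $\tau$-pairs with arbitrarily large ratio $|S|/|R|$. This is impossible, because $|R|\ge1$ and $|S|\le|T|$.
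\end{proof}

One more estimate is needed, to show that withholding a small random fraction of the variables costs little. Let $\bar u(k)$ be the average of $u_i(A)$ over all $i\in\V$ and all $A\subset\V\setminus i$ of size $k$.

\begin{lemma}\label{lem:last}
$\bar u(k)-\bar u(k-1)\le2/k$ for $1\le k\le p-1$.
\end{lemma}

\begin{proof}
Fix $S\subset\V$ with $|S|=k+1$, and write $\mu_i=\mu_i(X_{S\setminus i})$. Let $X_j'$ be a conditionally independent copy of $X_j$ given $X_{S\setminus j}$, and put
\[
a_j=\varphi_j(X_j)-\mu_j,\qquad b_j=\E[\operatorname{sign}(X_j-X_j')\mid X_S].
\]
Both lie in $[-1,1]$, have mean zero given $X_{S\setminus j}$, and are increasing in $X_j$. By (P3) they are decreasing in the other coordinates. Conditioning on $X_{S\setminus j}$ therefore gives $\E[a_ia_j]\le0$ and $\E[b_ib_j]\le0$ for $i\ne j$. Hence
\[
0\le\E\Big(\sum_{j\in S}(a_j+b_j)\Big)^2\le4|S|+2\sum_{i\ne j}\E[a_ib_j].
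\]
Let $\mu_i'$ be $\mu_i$ with $X_j$ replaced by $X_j'$. Since $\mu_i$ is increasing,
\[
-\E[a_ib_j]=\E[\mu_ib_j]=\tfrac12\E|\mu_i-\mu_i'|\ge\tfrac12\E(\mu_i-\mu_i')^2=u_i(S\setminus i)-u_i(S\setminus\{i,j\}).
\]
Sum over the $(k+1)k$ ordered pairs and average over $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Choose an integer $1/w\ge4$ with $117w\le\eta$. Take $\omega$ and $t$ from Proposition~\ref{prop:coarse} with $\gamma=w^2/8$ and $\eps_0=w^3$. Put
\[
L=1/(wt),\qquad K=\left\lceil L+\omega^{-2}+K_1(w,L)\right\rceil .
\]
Let $u_i^*$ be the maximum of $u_i(A)$ over $A\subset\V\setminus i$ with $|A|\le K$. If $p\le L$, take $\mathcal N_i=\V\setminus i$. Otherwise let $T$ be any set of size $\lceil wp\rceil\ge1/t$, and take the plateau given by the proposition.

Apply Lemma~\ref{lem:range} with $S=T$ to the list $\D=(Y_{j_1},\dots,Y_{j_{k_1}},X_{\V\setminus T})$, whose length is at most $p\le Lk_0$. With $J=[a,b]=[0,1]$, inequalities \eqref{eq:range} and \eqref{eq:coarse} give $\av{\E[r_i'M_i]}\le14w$. Each term $\E[r_i'M_i]$ is nonnegative by \eqref{eq:totalcov}.

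Let $i\notin R(k_1)$ and $g_i=\E[Y_i\mid Y_{A_i},B_i]$. The conditioning variables are coordinates of $X$, or independent noisy measurements of them, at no more than $K$ indices, all different from $i$. Since $\E[Y_i\mid X]=\frac14+\frac12\varphi_i(X_i)$ and $\D$ contains $X_{\V\setminus T}$,
\[
\tfrac14\big(u_i(\V\setminus T)-u_i^*\big)\le\E M_i^2-\E g_i^2\le2\,\E[M_i(M_i-g_i)]=2\,\E[r_i'M_i].
\]
The indices in $R(k_1)$ form at most a fraction $w^3$ of $T$. So the average of $u_i(\V\setminus T)-u_i^*$ over $i\in T$ is at most $113w$. Averaging over $T$ gives $\bar u(p-|T|)-\frac1p\sum_iu_i^*\le113w$. By Lemma~\ref{lem:last},
\[
\bar u(p-1)-\bar u(p-|T|)\le\frac{2(|T|-1)}{p-|T|+1}\le4w .
\]
Therefore $\frac1p\sum_i(u_i(\V\setminus i)-u_i^*)\le117w\le\eta$. Let $\mathcal N_i$ attain $u_i^*$.
\end{proof}

\section{Predictive Learning: Proofs of Theorems \ref{thm:learn} and \ref{thm:hidden}}\label{app:learn}

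Let $Q$ be a rounding of $X$ with values in $\{1,\dots,L\}^p$, and suppose each $\varphi_i$ is a function of $Q_i$. Write $u_i^Q(A)=\E\,(\E[\varphi_i\mid Q_A])^2$. Algorithm~1 does not use the order of the values of $Q$, and replacing $\varphi_i$ by $1-\varphi_i$ does not change its choices. In the analysis we may therefore assume that $X$ is \MTP\ and the targets are increasing.

\begin{lemma}\label{lem:round}
Let $0<\zeta<1/2$ and $K\ge1$. Suppose that every cell of the rounding of every coordinate is a single point or has probability less than $\zeta^K$. Then $u_i(B)-u_i^Q(B)\le4K\zeta$ whenever $|B|\le K$ and $i\notin B$.
\end{lemma}

\begin{proof}
Passing to the limit along finer roundings, we may assume that $X$ has finite support. Write $X_B=\Phi(U)$, where $\Phi$ is the increasing map given by a run along $B$. The function $f=\mu_i(X_B)$ is increasing.

Let $U\in(\zeta,1-\zeta)^B$. A cube of side $\zeta$ has volume at least $\zeta^K$, so $\Phi_j$ cannot map it into a cell that is not a single point. Hence every point with the same rounding as $\Phi(U)$ lies between $\Phi(U-\zeta\one)$ and $\Phi(U+\zeta\one)$. So $|f-\E[f\mid Q_B]|$ is at most the difference of the values of $f$ at these two points.

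By translation, the integral of this difference over $(\zeta,1-\zeta)^B$ is at most $2K\zeta$. The remaining seeds have probability at most $2K\zeta$. Finally, $u_i(B)-u_i^Q(B)\le\E|f-\E[f\mid Q_B]|$.
\end{proof}

\begin{lemma}\label{lem:greedy}
Suppose $\hat P_A$ is within $\eps$ of the law of $Q_A$ in total variation whenever $|A|\le1/\eps+2$. Then, for every $S$, $i\in S$ and $B\subset S\setminus i$, the output of Algorithm~1 satisfies
\[
\E\big(\hat\mu_i-\mu_i(X_{S\setminus i})\big)^2\le u_i(S\setminus i)-u_i^Q(B)+|B|L\sqrt{5\eps}+4\eps .
\]
\end{lemma}

\begin{proof}
Since $0\le\hat u_i\le1$, the algorithm adds fewer than $1/\eps$ indices. The quantity $u_i^Q(A)$ is the maximum of $\E[2\varphi_ig-g^2]$ over $[0,1]$-valued functions $g$ of $Q_A$, and the integrand lies in $[-1,1]$. The same description holds for $\hat u_i(A)$ under $\hat P_{A\cup i}$. Hence
\[
|\hat u_i(A)-u_i^Q(A)|\le2\eps,\qquad\E\big(\hat\mu_i(Q_A;A)-\E[\varphi_i\mid Q_A]\big)^2\le4\eps .
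\]
Let $A$ be the final set and $r=\varphi_i-\E[\varphi_i\mid Q_A]$. For $j\in S\setminus i$ we have $u_i^Q(A\cup j)-u_i^Q(A)\le5\eps$, so $\E[rQ_j]\le L\sqrt{5\eps}$ by Cauchy--Schwarz.

Let $g=\E[\varphi_i\mid Q_{A\cup B}]$. The function $\sum_{j\in B}Q_j-g$ is increasing once $Q_A$ is fixed. By (P2),
\[
u_i^Q(B)-u_i^Q(A)\le u_i^Q(A\cup B)-u_i^Q(A)=\E[rg]\le|B|L\sqrt{5\eps}.
\]
By orthogonality, the error of the output is at most $u_i(S\setminus i)-u_i^Q(A)+4\eps$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
Let $K=K(\eta^2/16)$ and $\zeta=\eta^2/(64K)$. Fix an integer $N>3/\zeta^K$, so that also $N\ge2/\eta$. Replace $\varphi_i$ by $\lfloor N\varphi_i\rfloor/N$. This changes $\mathcal L_S$ by at most $\eta/2$.

From the first half of the samples, compute the empirical $l/N$-quantiles of each coordinate, for $0<l<N$. Partition the line into these points and the open intervals that remain. By the Dvoretzky--Kiefer--Wolfowitz inequality, if $n\ge CN^2\log(p/\delta)$, then with probability at least $1-\delta/2$ all these open intervals have probability at most $3/N$. Refine the partition by the level sets of $\varphi_i$. This defines a rounding $Q$ with at most $L=3N$ values per coordinate, to which Lemma~\ref{lem:round} applies.

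Choose $\eps$ with $KL\sqrt{5\eps}+4\eps\le\eta^2/8$, and let $\hat P_A$ be the empirical marginals from the second half of the samples. There are at most $(2pL)^{1/\eps+2}$ probabilities to estimate. By Hoeffding's inequality, the hypothesis of Lemma~\ref{lem:greedy} holds with probability at least $1-\delta/2$ when $n\ge C(\eta)\log(p/\delta)$.

Assume that both events hold, and fix any $S$. Apply Theorem~\ref{thm:local} to $X_S$, and use $B=\mathcal N_i$ in Lemmas~\ref{lem:round} and~\ref{lem:greedy}. The average squared error is at most $\eta^2/16+\eta^2/16+\eta^2/8=\eta^2/4$. By Cauchy--Schwarz, $\mathcal L_S\le\eta$.

For each $i$, the algorithm builds $\mathcal O(p/\eps)$ tables of bounded size, each from $n$ samples. This gives the bound on the number of operations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hidden}]
Here $Y$ again denotes the output of the binary symmetric channel.

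(a) For $x\in\{-1,+1\}^A$, the statistic $\prod_{j\in A}(1+x_jY_j/c_q)/2$ has mean $\P(X_A=x)$ and absolute value at most $c_q^{-|A|}$. Average it over the samples, and let $\hat P_A$ be a nearest probability vector in $\ell_1$. By Hoeffding's inequality and a union bound, the hypothesis of Lemma~\ref{lem:greedy} holds for $X$ with probability at least $1-\delta$ under the stated sample size. No rounding is needed, and the proof ends as above.

(b) The case $q=0$ is trivial, so let $c=c_q<1$. Apply Theorem~\ref{thm:learn} to $Y$ with accuracy $c\eta$. Let $a=\E[X_i\mid Y_{\V\setminus i}]$. Then
\[
\P(Y_i=y\mid Y_{\V\setminus i})=\frac{1+cay}2,\qquad\E[X_i\mid Y]=\frac{a+cY_i}{1+caY_i}.
\]
Set $\hat a=\cl_{[-1,1]}((2\hat\mu_i-1)/c)$, and define $\hat\pi_i$ by $2\hat\pi_i-1=(\hat a+cY_i)/(1+c\hat aY_i)$. Given $Y_{\V\setminus i}$, the expected value of $2|\hat\pi_i-\P(X_i=+1\mid Y)|$ is
\[
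\sum_{y=\pm1}\frac{1+cay}2\cdot\frac{(1-c^2)|a-\hat a|}{(1+cay)(1+c\hat ay)}=\frac{1-c^2}{1-c^2\hat a^2}\,|a-\hat a|\le\frac2c\left|\hat\mu_i-\P(Y_i=+1\mid Y_{\V\setminus i})\right| .
\]
Taking expectations and averaging over $i$ proves the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Let $m=\lfloor p/2\rfloor$. The bound is trivial if $m=1$. Take $m$ independent uniform signs, called hubs. Attach each of the other $p-m$ nodes, called leaves, to an independent uniformly chosen hub $\pi_j$, with edge correlation $\varrho=32\eta$.

Fix a leaf $j$, and let $\pi_{-j}$ denote the other attachments. The law of $Y_{\V\setminus j}$ does not depend on $\pi_j$. A sign with mean $x$ has KL divergence between $x^2/2$ and $x^2$ from the uniform sign. Comparing with the model in which $Y_j$ is uniform and independent of the rest, and averaging over $\pi$, we get
\[
I(\pi_j;Y^{1:n}\mid\pi_{-j})\le nc_q^2\varrho^2\,\E\big(\E[X_{\pi_j}\mid Y_{\V\setminus j},\pi]\big)^2\le2nc_q^2\varrho^2\,I(X_{\pi_j};Y_{\V\setminus j}\mid\pi).
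\]
Only the noisy copies of the hub $\pi_j$ and of its other leaves are informative about $X_{\pi_j}$. They are independent given $X_{\pi_j}$, each carries information at most $c_q^2$, and their expected number is at most $2$. So $I(\pi_j;Y^{1:n}\mid\pi_{-j})\le4nc_q^4\varrho^2$.

The optimal predictor at $j$ is $(1+\varrho X_{\pi_j})/2$. The predictors for two different hubs are at $L^1$ distance $\varrho/2$ under the law of $X_{\V\setminus j}$, which does not depend on $\pi_j$. So a predictor with error less than $\varrho/4$ identifies $\pi_j$, given $\pi_{-j}$.

If $\mathcal L_\V\le\eta$, then at most a fraction $8\eta/\varrho=1/4$ of the leaves have error at least $\varrho/4$. Hence the hub of some leaf is identified with probability at least $3/8$. Fano's inequality gives $\frac38\log m\le4nc_q^4\varrho^2+\log2$, which is the claim. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
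\item R.~Ahlswede and D.~E.~Daykin (1978). An inequality for the weights of two families of sets, their unions and intersections. \emph{Z.\ Wahrsch.\ Verw.\ Gebiete} 43.
\item E.~Boix-Adser\`a, G.~Bresler and F.~Koehler (2021). Chow-Liu++: Optimal prediction-centric learning of tree Ising models. arXiv:2106.03969.
\item J.~Bourgain, J.~Kahn, G.~Kalai, Y.~Katznelson and N.~Linial (1992). The influence of variables in product spaces. \emph{Israel J.\ Math.} 77.
\item G.~Bresler (2015). Efficiently learning Ising models on arbitrary graphs. \emph{STOC}.
\item G.~Bresler and M.~Karzand (2020). Learning a tree-structured Ising model in order to make predictions. \emph{Ann.\ Statist.} 48.
\item G.~Bresler, F.~Koehler, A.~Moitra and E.~Mossel (2018). Learning restricted Boltzmann machines via influence maximization. arXiv:1805.10262.
\item D.~Choo, Y.~Dagan, C.~Daskalakis and A.~V.~Kandiros (2022). Learning and testing latent-tree Ising models efficiently. arXiv:2211.13291.
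\item S.~Fallat, S.~Lauritzen, K.~Sadeghi, C.~Uhler, N.~Wermuth and P.~Zwiernik (2017). Total positivity in Markov structures. \emph{Ann.\ Statist.} 45.
\item C.~M.~Fortuin, P.~W.~Kasteleyn and J.~Ginibre (1971). Correlation inequalities on some partially ordered sets. \emph{Comm.\ Math.\ Phys.} 22.
\item E.~Friedgut (1998). Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica} 18.
\item S.~Goel (2019). Learning restricted Boltzmann machines with arbitrary external fields. arXiv:1906.06595.
\item S.~Goel, D.~M.~Kane and A.~R.~Klivans (2019). Learning Ising models with independent failures. \emph{COLT}.
\item N.~Gozlan, C.~Roberto, P.-M.~Samson and P.~Tetali (2021). Transport proofs of some discrete variants of the Pr\'ekopa--Leindler inequality. \emph{Ann.\ Sc.\ Norm.\ Super.\ Pisa Cl.\ Sci.} 22.
\item B.~T.~Graham and G.~R.~Grimmett (2006). Influence and sharp-threshold theorems for monotonic measures. \emph{Ann.\ Probab.} 34.
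\item S.~Karlin and Y.~Rinott (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. \emph{J.\ Multivariate Anal.} 10.
\item J.~Kelner, F.~Koehler, R.~Meka and A.~Moitra (2020). Learning some popular Gaussian graphical models without condition number bounds. \emph{NeurIPS}.
\item S.~Lauritzen, C.~Uhler and P.~Zwiernik (2021). Total positivity in exponential families with application to binary variables. \emph{Ann.\ Statist.} 49.
\item A.~Montanari (2008). Estimating random variables from random sparse observations. \emph{European Trans.\ Telecommun.} 19.
\item C.~M.~Newman (1980). Normal fluctuations and the FKG inequalities. \emph{Comm.\ Math.\ Phys.} 74.
\item K.~E.~Nikolakakis, D.~S.~Kalogerias and A.~D.~Sarwate (2021). Predictive learning on hidden tree-structured Ising models. \emph{J.\ Mach.\ Learn.\ Res.} 22. arXiv:1812.04700.
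\item R.~O'Donnell (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item P.~Raghavendra and N.~Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}.
\item P.~Rebeschini and R.~van Handel (2015). Phase transitions in nonlinear filtering. \emph{Electron.\ J.\ Probab.} 20.
\item J.~A.~Soloff, A.~Guntuboyina and M.~I.~Jordan (2020). Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.
\item T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u and M.~J.~Weinberger (2005). Universal discrete denoising: known channel. \emph{IEEE Trans.\ Inform.\ Theory} 51.
\end{list}

\end{document}
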